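\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rct}{\mathcal{R}_{\rm train}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\rk}{\mathrm{rank}}

\title{Two Parameters per Noisy Label: The Optimal Interpolation\\ Threshold of Softmax Classification with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many parameters a softmax classifier needs in order to interpolate noisy labels, when its features may be chosen in any way that does not look at the noise. We determine the answer as the number of classes grows. Suppose that there are $K$ classes, $p\gg\log K$ features and $n$ examples, and that each label is resampled uniformly with probability $\eta$. As $K\to\infty$, the smallest possible interpolation threshold for the ratio $\kappa=Kp/n$ is $\kappa_\star=2\eta$. Below it, the optimal training error is $\eta-\kappa/2$ and the optimal cross-entropy loss is $(\eta-\kappa/2)\log K$, to leading order. In particular, a softmax layer can store $(\frac12+o(1))Kp$ random labels and no more. This is half of the value $Kp$ that the standard counting bound permits and that Cover's theorem gives for two classes. The lower bound on the number of parameters is non-asymptotic and makes no assumption on the inputs. It allows instance-dependent noise, and it holds even if each label only has to be ranked among the top $o(K)$ classes.
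\end{abstract}

\section{Introduction}

\paragraph{Motivation.} A double-descent curve is organized around its interpolation threshold, the model size at which the training error first reaches zero \cite{belkin,nakkiran}. For least squares, this threshold is at one parameter per example. For classification, it depends on the data. Deng, Kammoun and Thrampoulidis \cite{DKT} computed it for two binary models with isotropic Gaussian features. They found a value $\kappa_\star\in(0,1/2)$ parameters per example, at which gradient descent switches from the maximum-likelihood solution to the max-margin solution. They closed by asking about correlated features, nonlinear models, label noise and more than two classes.

These questions lead to a common one about the threshold. Features are designed or pre-trained, and the threshold moves with them. \emph{How low can a good representation bring the interpolation threshold of a multiclass classifier, at a given level of label noise?}

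The question is already of interest for purely random labels \cite{zhang}. With two classes, Cover's theorem \cite{cover} says that $p$ features in general position fit $2p$ labels. With $K$ classes, counting the realizable labelings shows that no features fit more than about $Kp$ labels. Polynomial features fit about $Kp/2$. For general scores that are linear in the parameters, the counting bound is essentially attained (Remark \ref{rem:tied}). Any improvement must therefore use the structure of the softmax layer.

\paragraph{Contributions.} We close this gap for large $K$, at every noise level. The answer is two parameters per noisy label.
\begin{itemize}
\item Theorem \ref{th:main} is a finite-sample bound for arbitrary inputs and features. If $N$ labels are corrupted by noise that is spread over many classes, then a classifier with $P$ parameters fits at most $P/2+o(N)$ of them. It cannot even rank more than this number near the top.
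\item Theorem \ref{th:PT} shows that the bound is attained for every non-atomic input distribution and every clean labeling. This gives the optimal threshold $\kappa_\star=2\eta$, together with the optimal training error and training loss for all $\kappa$. The attaining classifier has asymptotically Bayes-optimal test error.
\item Corollary \ref{cor:cap} gives the counterpart of Cover's theorem. The capacity is $(\frac12+o(1))Kp$ labels, and each parameter carries $(\frac12+o(1))\log_2K$ bits.
\end{itemize}
Thus the optimal threshold for pure noise is four times the binary value $1/2$. When $\eta>1/2$, a model may have more parameters than examples and still fail to interpolate for every choice of features.

The proof has two steps. First, we compare each score with the best score in a small random set of \emph{reference classes}. These classes own few of the parameters, so their winners can be enumerated cheaply. Yet their best score usually lies below that of a fitted label and above that of a typical competitor. After the enumeration, fitting a label becomes a system of linear inequalities in which exactly one of several candidates is positive. Second, we show that each such choice of one candidate out of many costs two dimensions. This step uses a parity argument over a field of characteristic two.

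\subsection{Related works}

For binary labels and Gaussian features, the separability threshold was found by Cand\`es and Sur \cite{CS} and extended in \cite{DKT,MRSY}. Distribution-free bounds in the binary case are due to Wagner and Welzl \cite{WW} and to Hayakawa, Lyons and Oberhauser \cite{HLO}; see \cite{kuch} for an overview. Sharp multiclass asymptotics are available for Gaussian models with a fixed number of classes \cite{TOS,loureiro}. With many classes and random embeddings, Nichani, Lee and Bietti \cite{NLB} show that storage capacity matches the parameter count up to logarithmic factors. For a single output that is active on a fraction $1/K$ of random inputs, Gardner's calculation \cite{gardner} gives a cost of about $2\log K$ parameters per active example. Here we optimize over all features and find the exact leading constant.

Distribution-free multiclass bounds rest on counting, beginning with \cite{natarajan}. The sharpest count that we know is that of Mont\'ufar, Ren and Zhang \cite{MRZ}, stated for the regions of a maxout layer. It says that scores which are linear in $q$ parameters realize at most $\sum_{j\le q}\binom nj(K-1)^j$ labelings of $n$ points. Taking $q=(K-1)p$ gives the bound of about $Kp$ labels mentioned above. On the constructive side, the moment curve was used by Aviran and Onn \cite{AO} to realize many partitions, and related constructions appear in multi-label learning \cite{grivas}. Our construction adapts this idea. The main new result is the matching impossibility theorem.

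Our tools have the following sources. The reference classes are in the spirit of the random sampling method of Clarkson and Shor \cite{clarkson}. Theorem \ref{th:count} combines the linear-algebra proof of the Sauer--Shelah lemma \cite{FP}, van Kampen's parity argument \cite{vK}, and the characteristic-two anisotropy method of Papadakis and Petrotou \cite{PP}. It is a relative of the face inequalities for embedded complexes studied in \cite{KNN,adiprasito}. The recent preprint \cite{links} also combines anisotropy with the van Kampen class to prove such an inequality. We give a complete proof of the version that we need.

\section{Learning model}

\subsection{Data generation models}

The training set is $(x_i,y_i)$, $i\in[n]$, with labels in $[K]$. All logarithms are natural unless a base is shown.

\medskip
\noindent\textbf{Diffuse noise.} The inputs are arbitrary. Independently for each $i$, example $i$ is \emph{corrupted} with some probability $\eta_i$. A corrupted label is drawn from a distribution $\nu_i$ that satisfies
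\begin{equation}\label{eq:diffuse}
\max_{c\in[K]}\nu_i(c)\le 1/L
\end{equation}
for an integer $L$. An uncorrupted label is drawn from an arbitrary distribution. Both distributions, as well as $\eta_i$, may depend on the inputs. We write $N$ for the number of corrupted examples.

\medskip
\noindent\textbf{Uniform noise.} This is a special case with $L=K$. The inputs are iid from a non-atomic distribution on $\R^d$, and $a:\R^d\to[K]$ is a measurable clean labeling. With probability $1-\eta$ we set $y=a(x)$. With probability $\eta\in(0,1]$ the label is uniform on $[K]$. The Bayes risk is $\eta(1-1/K)$.

\subsection{Feature models}

Class $c$ has a feature map $\phi_c$ with values in $\R^{p_c}$, where $p_c\ge1$, and its own weight vector $w_c\in\R^{p_c}$. Its score is
\begin{equation}\label{eq:score}
s_c(x)=\phi_c(x)^Tw_c .
\end{equation}
We write $W=(w_1,\dots,w_K)\in\R^P$, with $P=\sum_cp_c$. The standard \emph{softmax layer of width $p$} has $\phi_1=\dots=\phi_K=\phi$ and $P=Kp$. A bias counts as one feature.

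The features may depend on the data distribution, on the clean labeling, on all the training inputs and on external randomness. We require only that, given the inputs, they be independent of the draws that generate the labels. This includes correlated designs, random features, finite kernel expansions and frozen pre-trained networks. Remark \ref{rem:trained} relaxes the requirement.

\subsection{Classification rule}

The classifier predicts the class with the largest score, and a tie counts as an error. The rank of the $i$th label is
\[
\rk_i(W):=\big|\{c\in[K]: s_c(x_i)\ge s_{y_i}(x_i)\}\big| .
\]
The training error and the cross-entropy loss are
\[
\Rct(W):=\frac1n\big|\{i:\rk_i(W)>1\}\big|,\qquad
\Lc(W):=\frac1n\sum_{i=1}^n\log\sum_{c=1}^Ke^{s_c(x_i)-s_{y_i}(x_i)} .
\]
The test error $\Rc(W)$ is the probability of misclassifying a fresh example.

The data are \emph{separable} if $\Rct(W)=0$ for some $W$. As in the binary case, this is the regime in which gradient descent on $\Lc$ is governed by the max-margin classifier \cite{soudry}. Our lower bounds hold for all $W$ simultaneously, and so for every training algorithm.

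\section{Sharp asymptotics}

We first state the finite-sample bound, and then the asymptotic results that show it to be sharp. All proofs are in the appendices.

\subsection{A bound for all features}

For an integer $k\ge1$, let
\[
M_k:=\max_{W}\big|\{i:\ i\text{ is corrupted and }\rk_i(W)\le k\}\big| .
\]
Separability implies $M_1=N$.

\begin{thm}[Two parameters per noisy label]\label{th:main}
Assume the diffuse noise model and scores of the form \eqref{eq:score}. Condition on the inputs, the features and the set of corrupted examples. If $D:=L/k\ge27$, then:
\begin{enumerate}
\item[(a)] With $\delta:=26D^{-1/3}\log D$,
\[
\Pr(M_k=N)\le4\exp\Big(\frac P2-(1-\delta)N\Big).
\]
\item[(b)] For every $b\ge0$,
\[
\Pr\Big(M_k\ge\frac P2+b\Big)\le4\exp\Big(28N-\frac b3\log D\Big).
\]
In particular, $M_k\le P/2+87N/\log D$ with probability at least $1-4e^{-N}$.
\end{enumerate}
\end{thm}

The theorem assumes no bound on the norms of the weights or features, no margin and no general position. Its error terms are $o(N)$ whenever $k=o(L)$, however slowly $L/k$ grows.

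\subsection{Regimes of learning: the optimal phase transition}

We now consider a softmax layer under uniform noise of fixed rate $\eta$, in the limit
\begin{equation}\label{eq:limit}
K\to\infty,\qquad p/\log K\to\infty,\qquad Kp/n\to\kappa\in(0,\infty).
\end{equation}
The input distribution and the clean labeling may change arbitrarily along the sequence. We write $(x)_+=\max\{x,0\}$.

\begin{thm}[Phase transition]\label{th:PT}
Let $\kappa_\star:=2\eta$. The following hold in the limit \eqref{eq:limit}.
\begin{enumerate}
\item[(i)] For every choice of features, with probability tending to one,
\[
\inf_W\Rct(W)\ge\eta-\frac\kappa2-o(1),\qquad
\inf_W\frac{\Lc(W)}{\log K}\ge\eta-\frac\kappa2-o(1).
\]
In particular, if $\kappa<\kappa_\star$, the probability of separability tends to zero.
\item[(ii)] There are deterministic feature maps $\phi:\R^d\to\R^p$ and data-dependent weights $\widehat W$ such that, in probability,
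\[
\Rct(\widehat W)\to\Big(\eta-\frac\kappa2\Big)_+,\qquad
\frac{\Lc(\widehat W)}{\log K}\to\Big(\eta-\frac\kappa2\Big)_+,\qquad
\Rc(\widehat W)\to\eta .
\]
If $\kappa>\kappa_\star$, then $\Rct(\widehat W)=0$ with probability tending to one.
\end{enumerate}
\end{thm}

\subsection{The capacity of a softmax layer}

Let $n_\star(K,p)$ be the largest $n$ for which there exist $n$ feature vectors in $\R^p$ that are separable with probability at least $1/2$ under iid uniform labels. Cover's theorem gives $n_\star(2,p)=2p$. Let $\Pi_{K,p}(n)$ be the largest number of separable labelings of $n$ vectors in $\R^p$.

\begin{cor}[Capacity]\label{cor:cap}
There is an absolute constant $C$ such that, for all $K\ge C$ and $p\ge1$,
\begin{equation}\label{eq:cap}
1-C\sqrt{\frac{\log K}{p}}\ \le\ \frac{n_\star(K,p)}{Kp/2}\ \le\ 1+C\,\frac{\log K}{K^{1/3}} .
\end{equation}
Moreover, if $K,p\to\infty$ and $Kp/2\le n=O(Kp)$, then
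\begin{equation}\label{eq:growth}
\log\Pi_{K,p}(n)=\Big(\frac12+o(1)\Big)Kp\log K .
\end{equation}
\end{cor}

For $Kp\le n=O(Kp)$, the counting bound of \cite{MRZ} equals $K^{(1+o(1))Kp}$. To leading order in the exponent, the true number of labelings is its square root.

\section{Discussion}

Theorem \ref{th:PT} separates two aspects of a double-descent curve. The location of the threshold obeys a limit that no representation can overcome. The test error of interpolation has no comparable obstruction: with suitable features, asymptotically Bayes-optimal interpolators exist for every $\kappa>2\eta$. With many classes, a peak in the test error beyond this point must therefore come from the features or from the training algorithm.

\begin{remark}[Where the factor two comes from]\label{rem:tied}
Theorem \ref{th:main} uses the fact that each class has its own weights. Consider instead the scores $s_c(x_i)=2c\beta_i-c^2\beta_0$, which are linear in $n+1$ parameters shared by all classes. Setting $\beta_0=1$ and $\beta_i=y_i$ fits every labeling. Hence no argument that uses only linearity and the number of parameters can prove a cost above one parameter per label.
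\end{remark}

\begin{remark}[Sharpness for non-uniform noise]
With class-specific features, Theorem \ref{th:main} is also sharp for unbalanced and instance-dependent noise. Suppose that uncorrupted labels equal fixed values $a_i$. Take $\phi_c(x_i)=(1,i,\dots,i^{p_c-1})$ if $a_i\ne c$, and $\phi_c(x_i)=0$ otherwise. Let $I_c=\{j:y_j=c\ne a_j\}$. If $p_c\ge2|I_c|+1$ for all $c$, then the polynomials $-\prod_{j\in I_c}((i-j)^2-1/4)$ separate the data. By Bernstein's inequality, this holds with probability at least $1-1/K$ for deterministic $p_c$ with
\[
P=2\,\E N+O\big(\sqrt{\E N\cdot K\log K}+K\log K\big).
\]
\end{remark}

\begin{remark}[Trained features]\label{rem:trained}
Suppose that the features are selected, after seeing the labels, from a fixed family of $2^B$ candidates. A network whose hidden weights occupy $B$ bits is an example. A union bound in Theorem \ref{th:main}(b) gives
\[
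M_k\le\frac P2+\frac{87N+3B}{\log D}
\]
with probability at least $1-4e^{-N}$. So the cost remains two parameters per label when $D\to\infty$ and $B=o(N\log D)$.
\end{remark}

\section{Future work}

Our results are sharp as the number of classes grows. We have not optimized the constants, and the error terms are small only for very large $K$. We do not determine the limit of $n_\star(K,p)/p$ for any fixed $K\ge3$, nor the true second-order term in \eqref{eq:cap}.

The features that attain the threshold are badly conditioned, and we do not claim that gradient descent finds the weights of Theorem \ref{th:PT}(ii). It would be useful to know how the optimal threshold rises under a margin constraint, and how the max-margin classifier generalizes just above it.

\appendix

\section{Main analysis tool}

Let $\ell\ge3$ and $\Sigma=\{0,1,\dots,\ell-1\}$. Fix arbitrary vectors $z_{i,c}\in\R^P$, for $i\in[h]$ and $c\in\Sigma$. Call a word $y\in\Sigma^h$ \emph{realizable} if some $\beta\in\R^P$ satisfies
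\begin{equation}\label{eq:real}
z_{i,y_i}^T\beta>0>z_{i,c}^T\beta\qquad\text{for all }i\in[h]\text{ and all }c\ne y_i .
\end{equation}

\begin{thm}\label{th:count}
The number of realizable words is at most
\[
\sum_{j\le P/2}\binom hj(\ell-2)^j\,2^{h-j}.
\]
Equivalently, a uniformly random word is realizable with probability at most $\Pr\big(\mathrm{Bin}(h,2/\ell)\ge h-P/2\big)$.
\end{thm}

\noindent\textbf{Organization of the proof.} Section \ref{sec:parity} contains the parity argument. Section \ref{sec:stress} uses it to find a linear dependence within the support of any function with certain vanishing moments. Section \ref{sec:count} produces such a function whenever there are too many realizable words.

\subsection{A parity lemma}\label{sec:parity}

Let $j\ge1$, and let $V$ be a finite set with $|V|\ge2j$. A configuration $(z_v)_{v\in V}$ in $\R^{2j-1}$ is in \emph{general position} if every $2j-1$ of its vectors are linearly independent. Any $2j$ of them then satisfy a linear dependence that is unique up to scale and has no zero coefficient. Two disjoint $j$-sets $F,F'\subset V$ \emph{cross} if
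\[
\sum_{v\in F}\lambda_vz_v=\sum_{v\in F'}\lambda_vz_v\qquad\text{for some }\lambda_v>0 .
\]

\begin{lem}\label{lem:parity}
Let $f$ be a function on unordered pairs of disjoint $j$-subsets of $V$, with values in a field of characteristic two. Suppose that
\begin{equation}\label{eq:cycle}
\sum_{v\notin F\cup E}f(F,E\cup\{v\})=0
\end{equation}
for all disjoint $F,E$ with $|F|=j$ and $|E|=j-1$. Then the sum of $f$ over the crossing pairs is the same for all configurations in general position.
\end{lem}

\begin{proof}
The determinants of the $(2j-1)$-subsets are distinct irreducible polynomials in the coordinates. So two configurations in general position can be joined by a path that leaves general position finitely often, each time through a sign change of exactly one determinant.

Consider such a moment, and let $S$ be the dependent set. Each proper subset of $S$ lies in another $(2j-1)$-set, and is therefore independent. Hence the dependence on $S$ has no zero coefficient, and its signs split $S$ into two parts.

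Among the $2j$-sets, only those of the form $S\cup\{v\}$ are affected. By Cramer's rule, the coefficient of $v$ in their dependence changes sign, while the coefficients on $S$ keep the split just described. Thus $v$ moves from one part to the other. Unless the parts have sizes $j$ and $j-1$, no crossing pair is involved. If the parts are $F$ and $E$ with these sizes, then exactly the pairs $\{F,E\cup\{v\}\}$ with $v\notin S$ change their crossing status. In characteristic two, the sum changes by the left side of \eqref{eq:cycle}, which is zero.
\end{proof}

\subsection{Stresses force a crossing}\label{sec:stress}

Put $t_{i,0}=0$ and $t_{i,1}=1$, and let $t_{i,c}$, for $i\in[h]$ and $c\ge2$, be independent indeterminates. Let $\F$ be the field of rational functions in these indeterminates over $\F_2$.

Fix $J\subset[h]$ with $|J|=j\ge1$. A function $\omega:\Sigma^J\to\F$ is a \emph{stress} if, for each $i\in J$ and all values of the other coordinates,
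\begin{equation}\label{eq:stress}
\sum_{y_i\in\Sigma}\omega(y)=\sum_{y_i\in\Sigma}t_{i,y_i}\,\omega(y)=0 .
\end{equation}
We identify a word $y\in\Sigma^J$ with the $j$-set $\{(i,y_i):i\in J\}$. Two words are then disjoint exactly when they differ in every coordinate.

\begin{lem}\label{lem:stress}
Let $(z_v)_{v\in J\times\Sigma}$ be in general position in $\R^{2j-1}$. The support of every nonzero stress contains two disjoint words that cross.
\end{lem}

\begin{proof}
Let $\Delta(y,y')=\prod_{i\in J}(t_{i,y_i}+t_{i,y'_i})$. This vanishes unless $y$ and $y'$ are disjoint. Summing over unordered pairs, define
\[
Q(\omega)=\sum_{\{y,y'\}\text{ crossing}}\omega(y)\,\omega(y')\,\Delta(y,y').
\]
It suffices to show that $Q(\omega)\ne0$ for every nonzero stress $\omega$.

\medskip
\noindent\textbf{Additivity.} For stresses $\omega$ and $\omega'$, we have
\begin{equation}\label{eq:polar}
Q(\omega+\omega')-Q(\omega)-Q(\omega')=\sum_{(y,y')\text{ crossing}}\omega(y)\,\omega'(y')\,\Delta(y,y'),
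\end{equation}
where the sum is now over ordered pairs. We claim that it is zero.

Let $V$ consist of two copies of $J\times\Sigma$. If $F$ is a word $y$ in the first copy and $F'$ is a word $y'$ in the second, put $f(F,F')=\omega(y)\omega'(y')\Delta(y,y')$. Put $f=0$ on all other pairs. The product $\Delta$ is affine in each of the arguments $t_{i,y_i}$ and $t_{i,y'_i}$, so \eqref{eq:stress} implies \eqref{eq:cycle}.

Place the first copy at $z$, and the second at a small generic perturbation of $z$. Disjoint words keep their crossing status, and all other pairs of words have $\Delta=0$. So the sum of $f$ over crossing pairs equals \eqref{eq:polar}. If we instead place the two copies in opposite open half-spaces, then no word in one copy crosses a word in the other. Lemma \ref{lem:parity} proves the claim.

\medskip
\noindent\textbf{Evaluation on a basis.} For $c\ge2$, let $\omega_{i,c}:\Sigma\to\F$ take the values $1+t_{i,c}$, $t_{i,c}$ and $1$ at the points $0$, $1$ and $c$, and let it vanish elsewhere. These $\ell-2$ functions form a basis for the solutions of \eqref{eq:stress} in coordinate $i$. Hence the products
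\[
\omega^{\mathbf c}(y)=\prod_{i\in J}\omega_{i,c_i}(y_i),\qquad \mathbf c\in\{2,\dots,\ell-1\}^J,
\]
form a basis for the stresses. For any distinct $a,a'\in\{0,1,c\}$, direct substitution gives
\[
\omega_{i,c}(a)\,\omega_{i,c}(a')\,(t_{i,a}+t_{i,a'})=t_{i,c}+t_{i,c}^2 .
\]
So $Q(\omega^{\mathbf c})$ equals $\prod_{i}(t_{i,c_i}+t_{i,c_i}^2)$ times the number of crossing pairs of words in the box $\prod_i\{0,1,c_i\}$.

This number is odd. To see it, apply Lemma \ref{lem:parity} to the $3j$ vectors of the box, with $f=1$ on pairs of disjoint words and $f=0$ otherwise. Each sum in \eqref{eq:cycle} has zero or two nonzero terms. We may therefore move the vectors to the curve $(1,\tau,\dots,\tau^{2j-2})$, with each triple placed consecutively. On this curve, the dependence among any $2j$ points has alternating signs. Thus each way of omitting one point from every triple gives exactly one crossing pair of words. The total is $3^j$, which is odd.

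\medskip
\noindent\textbf{Conclusion.} Write $\omega=\sum_{\mathbf c}\lambda_{\mathbf c}\omega^{\mathbf c}$ with $\lambda_{\mathbf c}\in\F$. The previous two steps give
\[
Q(\omega)=\sum_{\mathbf c}\lambda_{\mathbf c}^2\prod_{i\in J}\big(t_{i,c_i}+t_{i,c_i}^2\big).
\]
In characteristic two, every partial derivative of a square is zero. Applying $\prod_{i\in J}\partial/\partial t_{i,c_i}$ to the right side therefore gives $\lambda_{\mathbf c}^2$. Hence $Q(\omega)=0$ implies $\omega=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:count}}\label{sec:count}

For $\omega:\Sigma^h\to\F$ and $e\in\{0,\dots,\ell-1\}^h$, define the moment
\[
\widehat\omega(e)=\sum_{y}\omega(y)\prod_{i=1}^ht_{i,y_i}^{\,e_i},
\]
with $0^0=1$. The nodes $t_{i,c}$ are distinct for each $i$, so the Vandermonde matrices are invertible. Thus a function vanishes if and only if all its moments do.

Let $J(e)=\{i:e_i\ge2\}$. The bound in the theorem is the number of $e$ with $|J(e)|\le P/2$. Suppose that there are more realizable words than this. Then some nonzero $\omega$, supported on realizable words, has $\widehat\omega(e)=0$ whenever $|J(e)|\le P/2$.

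Among the $e$ with $\widehat\omega(e)\ne0$, choose one for which $J=J(e)$ has the least size $j$. Then $j>P/2$. Define
\[
\omega'(y_J)=\sum_{y_{J^c}}\omega(y)\prod_{i\notin J}t_{i,y_i}^{\,e_i}.
\]
This function is nonzero, because $\widehat\omega(e)$ is one of its moments. It is also a stress. Indeed, regard either sum in \eqref{eq:stress} for $\omega'$ as a function of the coordinates in $J\setminus\{i\}$. Each of its moments equals some $\widehat\omega(e')$ with $|J(e')|<j$, and so is zero.

Since $P\le2j-1$, we may regard the vectors $z_{i,c}$ as lying in $\R^{2j-1}$. Perturb them into general position. A small enough perturbation keeps every realizable word realizable, because only finitely many strict inequalities are involved. By Lemma \ref{lem:stress}, there are realizable words $y$ and $y'$, with $y_i\ne y'_i$ for all $i\in J$, such that
\[
\sum_{i\in J}\lambda_iz_{i,y_i}=\sum_{i\in J}\lambda'_iz_{i,y'_i}\qquad\text{for some }\lambda_i,\lambda'_i>0 .
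\]
Take the inner product with a vector $\beta$ that satisfies \eqref{eq:real} for $y$. The left side is positive and the right side is negative, which is a contradiction. \qed

\section{Proof of Theorem \ref{th:main}}

We prove a bound with free parameters, which is used again in Appendix \ref{sec:cap}.

\begin{propo}\label{prop:free}
In the setting of Theorem \ref{th:main}, assume that $P\le2N$. Let $\eps\in(0,1)$ and $\lambda\ge0$, and let $\ell$ be an integer with $3\le\ell\le L$. For $M\le N$, put
\[
\theta=\eps+\frac{\ell}{\eps D},\qquad h=\lceil M-4\theta N\rceil .
\]
If $h\ge1$, then
\begin{equation}\label{eq:free}
\Pr(M_k\ge M)\le4\binom Nh\exp\Big(18\eps N\log D-\lambda\Big(h-\frac P2\Big)+\frac{2N(e^\lambda-1)}{\ell}\Big).
\end{equation}
\end{propo}

\subsection{Proof of Proposition \ref{prop:free}}

\noindent\textbf{Preliminary reductions.} Discard the uncorrupted examples and index the others by $[N]$. By \eqref{eq:diffuse}, the vector $L\nu_i$ lies in the polytope $\{v\in[0,1]^K:\sum_cv_c=L\}$. The vertices of this polytope are the indicators of $L$-sets. So $y_i$ can be generated by drawing a random $L$-set $A_i$ and then a uniform element of $A_i$. We condition on the sets $A_i$.

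Let $\mathcal E$ be the set of label vectors $y$ for which $M_k\ge M$. For each $y\in\mathcal E$, fix weights $W^y$ that give rank at most $k$ to at least $M$ labels. A label has rank at most $k$ exactly when at least $K-k$ classes score strictly below it, and this is an open condition. We may therefore perturb the features so that every $\phi_c(x_i)$ is nonzero. We may then perturb each $W^y$ so that the $K$ scores at each $x_i$ are distinct. From here on, only weights with distinct scores are considered.

\medskip
\noindent\textbf{References and decoys.} Make the following auxiliary draws.
\begin{itemize}
\item Form $R\subset[K]$ by including each class independently with probability $\eps$.
\item For each $i$, form $R_i$ by keeping each element of $R\cap A_i$ independently with probability $1/k$.
\item For each $i$, choose a uniform $(\ell-1)$-subset of $A_i\setminus\{y_i\}$, whose elements we call \emph{decoys}. Let $B_i$ consist of $y_i$ and its decoys.
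\end{itemize}
The sets $R$ and $R_i$ are drawn independently of the labels and decoys. Consequently, given all the sets $R,R_i,B_i$, the labels are independent and $y_i$ is uniform on $B_i$.

If $R_i\ne\emptyset$, let $r_i(W)$ be the class in $R_i$ with the highest score at $x_i$. Say that $W$ \emph{splits} example $i$ if $R_i\ne\emptyset$ and
\begin{equation}\label{eq:split}
s_{y_i}(x_i)>s_{r_i(W)}(x_i)>s_c(x_i)\qquad\text{for all }c\in B_i\setminus\{y_i\}.
\end{equation}

\medskip
\noindent\textbf{Most highly ranked labels are split.} Fix $y\in\mathcal E$, and an index $i$ with $\rk_i(W^y)\le k$. The weights $W^y$ do not depend on the auxiliary draws. The classes of $A_i$ belong to $R_i$ independently, each with probability $\eps/k$. Example $i$ is split unless one of two events occurs.

The first event is that $R_i$ contains $y_i$ or a class that scores above it. Its probability is at most $k\cdot\eps/k=\eps$.

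The second event is that some decoy has no member of $R_i$ scoring strictly above it. List $A_i\setminus\{y_i\}$ by decreasing score. Each position in the list holds a decoy with probability $(\ell-1)/(L-1)\le\ell/L$. So this event has probability at most
\[
\frac{\ell}{L}\sum_{j\ge1}\Big(1-\frac\eps k\Big)^{j-1}=\frac{\ell}{\eps D}.
\]

Hence the expected number of labels that have rank at most $k$ but are not split is at most $\theta N$.

Let $P_R=\sum_{c\in R}p_c$ and $H=\sum_i\binom{|R_i|}{2}$. Then $\E P_R=\eps P\le2\eps N$ and $\E H\le N\eps^2D^2/2$. Apply Markov's inequality three times. Given $y\in\mathcal E$, with probability at least $1/4$ the weights $W^y$ split at least $h$ examples and
\begin{equation}\label{eq:small}
P_R\le8\eps N,\qquad H\le2N\eps^2D^2 .
\end{equation}
It follows that
\begin{equation}\label{eq:sym}
\Pr(y\in\mathcal E)\le4\Pr\big(\text{\eqref{eq:small} holds and some $W$ splits at least $h$ examples}\big).
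\end{equation}

\medskip
\noindent\textbf{Enumerating the references.} To bound the right side of \eqref{eq:sym}, condition on sets $R,R_i,B_i$ that satisfy \eqref{eq:small}. The vector $r(W)=(r_i(W))_i$ is determined by the signs of $H$ linear forms in the $P_R$ variables $(w_c)_{c\in R}$. This is where we use the fact that classes have separate weights. By the usual bound on the regions of a hyperplane arrangement, the number of possible vectors $r(W)$ is at most
\[
\sum_{j\le P_R}\binom Hj\le D^{2P_R}(1+D^{-2})^H\le\exp\big(16\eps N\log D+2\eps^2N\big)\le\exp(18\eps N\log D).
\]
The collection of these vectors does not depend on the labels.

\medskip
\noindent\textbf{Applying Theorem \ref{th:count}.} Fix one such vector $r$, and a set $I$ of $h$ indices with $R_i\ne\emptyset$. For $i\in I$ and $c\in B_i$, define $z_{i,c}\in\R^P$ by
\[
z_{i,c}^TW=s_c(x_i)-s_{r_i}(x_i).
\]
Suppose that some $W$ with $r(W)=r$ splits every example in $I$. By \eqref{eq:split}, the word $(y_i)_{i\in I}$ is then realizable in the sense of \eqref{eq:real}. This word is uniform on $\prod_{i\in I}B_i$. By Theorem \ref{th:count} and the Chernoff bound, the probability of this event is at most
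\[
\Pr\Big(\mathrm{Bin}(h,2/\ell)\ge h-\frac P2\Big)\le\exp\Big(-\lambda\Big(h-\frac P2\Big)+\frac{2N(e^\lambda-1)}\ell\Big).
\]
A union bound over $r$ and $I$, combined with \eqref{eq:sym}, proves \eqref{eq:free}. \qed

\subsection{Choice of parameters}

Take $\eps=D^{-1/3}$ and $\ell=\lfloor1/\eps\rfloor$. Then $3\le\ell\le L$, $2/\ell\le4\eps$ and $\theta\le2\eps$. In particular, $h\ge M-8\eps N$.

\medskip
\noindent\textbf{Part (a).} The claim is trivial if $P>2N$ or $\delta\ge1$. Otherwise $8\eps<1$, and Proposition \ref{prop:free} applies with $M=N$ and $\lambda=1$. Since $N-h\le8\eps N$,
\[
\binom Nh\le\eps^{-(N-h)}(1+\eps)^N\le\exp\Big(\frac83\eps N\log D+\eps N\Big).
\]
Also $2N(e-1)/\ell\le7\eps N$. So \eqref{eq:free} gives
\[
\Pr(M_k=N)\le4\exp\Big(\frac P2-N+\eps N\Big(\frac{62}3\log D+16\Big)\Big).
\]
Since $\log D\ge3$, the last term in the exponent is at most $\delta N$.

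\medskip
\noindent\textbf{Part (b).} Take $M=P/2+b$ and $\lambda=\frac13\log D$. We may assume that $M\le N$, since otherwise the event is empty. This gives $P\le2N$. We may also assume that $b>84N/\log D$, since otherwise the bound exceeds one. As $\eps\log D\le3/e$, this gives $b>8\eps N$ and hence $h\ge1$.

We have $\binom Nh\le2^N$ and $2Ne^\lambda/\ell\le4N$. So \eqref{eq:free} gives
\[
\Pr(M_k\ge M)\le4\exp\Big(-\frac b3\log D+N\Big(\log2+4+\frac{62}{3}\,\eps\log D\Big)\Big).
\]
The coefficient of $N$ is at most $\log2+4+62/e<28$. \qed

\section{Proof of Theorem \ref{th:PT}}

\subsection{Part (i): all features}

Apply Theorem \ref{th:main}(b) with $L=K$ and $k=\lceil K/\log K\rceil$, so that $D\to\infty$. We have $N/n\to\eta$ in probability. Thus, with probability tending to one, every $W$ gives rank greater than $k$ to at least $(\eta-\kappa/2-o(1))n$ labels. Each of these examples is misclassified, and its cross-entropy loss is at least $\log k=(1-o(1))\log K$. All other losses are nonnegative. \qed

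\subsection{Part (ii): optimal features}

Fix $\zeta\in(0,1]$ with $2\eta\zeta<\kappa$, and take $\zeta=1$ if $\kappa>2\eta$. We interpolate the data on a region of probability $\zeta$, and predict the clean label elsewhere.

Put $\bar n=\eta n/K$. Then $p=(\kappa/\eta+o(1))\bar n$ and $\bar n/\log K\to\infty$. Choose $\alpha\to0$ such that $\alpha\ge1/K$ and $\alpha\bar n/\log K\to\infty$.

\medskip
\noindent\textbf{The features.} The input distribution is non-atomic, so there is a set $\Xc_1\subset\R^d$ of probability $\zeta$. Let $\mu_c=\Pr(x\in\Xc_1,\,a(x)=c)$. Partition $\Xc_1$ into cells of probability at most $\alpha$, on each of which $a$ is constant, using at most $\mu_c/\alpha+1$ cells with clean label $c$. There are at most $2K$ cells in total. Number them by distinct integers, let $g(x)$ be the number of the cell containing $x$, and let $G_c$ be the set of cells with clean label $c$.

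Let $v:\R^d\to[0,1]$ be a Borel injection, so that $v(x)$ has a non-atomic law. For a small $\xi>0$ to be chosen below, set
\[
\tau(x)=g(x)+\xi v(x).
\]
Let $p_2=\lceil\sqrt{p\log K}\rceil$ and $p_1=p-p_2=(1-o(1))p$. Since $p_2/\log K\to\infty$, there are unit vectors $u_1,\dots,u_K\in\R^{p_2}$ with $\max_{c\ne c'}|u_c^Tu_{c'}|=o(1)$. For instance, normalized random sign vectors have this property by Hoeffding's inequality. Define
\[
\phi(x)=\begin{cases}\big(1,\tau(x),\dots,\tau(x)^{p_1-1};\ 0\big),&x\in\Xc_1,\\[2pt] \big(0;\ u_{a(x)}\big),&x\notin\Xc_1.\end{cases}
\]

\medskip
\noindent\textbf{The weights outside $\Xc_1$.} Take the second block of $w_c$ to be $(\log K)u_c$. Outside $\Xc_1$, the classifier then predicts $a(x)$. The loss of an example there is $o(\log K)$ if $y=a(x)$, and at most $(1+o(1))\log K$ otherwise.

\medskip
\noindent\textbf{The weights inside $\Xc_1$.} Let $I_c=\{j:x_j\in\Xc_1,\ y_j=c\ne a(x_j)\}$. Let $n_{gc}$ be the number of $j\in I_c$ with $x_j$ in cell $g$, and put $m=1+\max_{g,c}n_{gc}$. For a small $\rho>0$, define
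\[
f_c(\tau)=-\prod_{g\in G_c}(\tau-g)^{2m}\prod_{j\in I_c}\Big(\big(\tau-\tau(x_j)\big)^2-\xi^2\rho^2\Big).
\]
Each $n_{gc}$ is binomial with mean at most $\alpha\bar n$, and $|I_c|$ is binomial with mean $(\zeta-\mu_c)\bar n$. Apply Bernstein's inequality and a union bound over these $O(K^2)$ variables. With probability tending to one,
\[
m\le(1+o(1))\alpha\bar n,\qquad |I_c|\le(\zeta-\mu_c)\bar n+o(\bar n)\quad\text{for all }c .
\]
On this event, for all $c$,
\[
\deg f_c\le2m\Big(\frac{\mu_c}\alpha+1\Big)+2|I_c|\le(2\zeta+o(1))\bar n<p_1 .
\]
We can therefore take the first block of $w_c$ to be the coefficient vector of $f_c$.

\medskip
\noindent\textbf{The predictions.} Fix the sample and a point $x$ in cell $g$, and let $\xi\downarrow0$. For each $c\ne a(x)$,
\begin{equation}\label{eq:lim}
\xi^{-2n_{gc}}f_c(\tau(x))\ \longrightarrow\ -C_{gc}\prod_{j\in I_c:\ g(x_j)=g}\Big(\big(v(x)-v(x_j)\big)^2-\rho^2\Big)
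\end{equation}
with a constant $C_{gc}>0$. The clean class has score $f_{a(x)}(\tau(x))=O(\xi^{2m})$, which is $o(\xi^{2n_{gc}})$ for every $c$.

Let $x_{n+1}$ be an independent test input. Suppose that the values $v(x_1),\dots,v(x_{n+1})$ are pairwise more than $\rho$ apart, and consider those of these $n+1$ points that lie in $\Xc_1$.
\begin{itemize}
\item At $x=x_j$ with $j\in I_c$, the limit \eqref{eq:lim} is positive for class $c$ and negative for every other class different from $a(x)$. So the prediction is $y_j$ for all small $\xi$.
\item At each remaining point, all the limits \eqref{eq:lim} are negative. So the prediction is $a(x)$ for all small $\xi$.
\end{itemize}

Choose a deterministic $\rho=\rho_n$ so that the spacing condition holds with probability at least $1-1/n$. Then choose a deterministic $\xi=\xi_n$ so that the polynomials $f_c$ make all the predictions above with probability at least $1-2/n$. Finally, multiply the first blocks of all the weights by a common large factor, so that each correctly classified training example in $\Xc_1$ has loss at most one. This defines $\widehat W$.

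\medskip
\noindent\textbf{Conclusion.} With probability tending to one, the only training errors are the examples outside $\Xc_1$ with $y_i\ne a(x_i)$. If $\zeta=1$, there are none. In general,
\[
\Rct(\widehat W)\le\eta(1-\zeta)+o(1),\qquad \frac{\Lc(\widehat W)}{\log K}\le\eta(1-\zeta)+o(1)
\]
with probability tending to one. The prediction at $x_{n+1}$ equals $a(x_{n+1})$ with probability tending to one. By Markov's inequality, $\Rc(\widehat W)\to\eta$ in probability.

If $\kappa\le2\eta$, let $\zeta$ increase to $\kappa/(2\eta)$ sufficiently slowly along the sequence. Together with part (i), this gives the stated limits. \qed

\section{Proof of Corollary \ref{cor:cap}}\label{sec:cap}

\noindent\textbf{Lower bounds.} Give example $i$ the features $(1,i,\dots,i^{p-1})$. The score
\[
s_c(x_i)=-\prod_{j:\,y_j=c}\Big((i-j)^2-\frac14\Big)
\]
is positive if $y_i=c$ and negative otherwise. So a labeling is separable whenever each class occurs at most $q:=\lfloor(p-1)/2\rfloor$ times.

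The left side of \eqref{eq:cap} is positive only if $p>C^2\log K$. In that range, for $n\le Kp/2$, Bernstein's inequality shows that all class sizes are at most $n/K+O(\sqrt{p\log K})$ with probability at least $1/2$. This proves the lower bound in \eqref{eq:cap}.

For \eqref{eq:growth}, label the first $Kq$ points using each class exactly $q$ times. There are
\[
\frac{(Kq)!}{(q!)^K}\ge(K/e)^{Kq}
\]
such labelings. Each extends to a separable labeling of all $n$ points, after a small perturbation of the weights to remove ties. Hence $\log\Pi_{K,p}(n)\ge(\frac12-o(1))Kp\log K$.

\medskip
\noindent\textbf{Upper bounds.} Apply Theorem \ref{th:main}(a) with $N=n_\star$, $k=1$ and $D=K$. Since the data are separable with probability at least $1/2$, we get
\[
(1-\delta)\,n_\star\le Kp/2+\log8 .
\]
This proves the upper bound in \eqref{eq:cap}.

For \eqref{eq:growth}, apply Proposition \ref{prop:free} with $M=N=n$, $k=1$, $D=K$ and
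\[
\eps=\frac1{\log K},\qquad\ell=\lfloor\eps^2K\rfloor,\qquad\lambda=\log\ell .
\]
Then $\theta\le2\eps$, so $h\ge n-8\eps n$. For any features, the probability of separability under uniform labels is at most
\[
\exp\Big(-\Big(n-\frac{Kp}2\Big)\log\ell+O(n)\Big).
\]
Multiply by $K^n$ and use $\log\ell=\log K-O(\log\log K)$. We obtain
\[
\log\Pi_{K,p}(n)\le\frac{Kp}2\log K+O(n\log\log K).
\]
Since $n=O(Kp)$, this completes the proof. \qed

\end{document}
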